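\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[total={6.45in,8.75in}]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}
\title{\Large\textbf{Optimal Design of A/B Tests in Markov Decision Processes with Arbitrary Time Effects}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a single system receives a sequence of treatments, carryover effects favor long runs of one treatment, while trends and serially correlated noise favor rapid switching. We determine the best possible compromise. The system is a Markov decision process on a continuous state space. Its outcomes are shifted by an unknown sequence of time effects, for which no stochastic model is assumed. We find the exact local asymptotic minimax variance for the long-term treatment effect, over all history-dependent designs and all estimators, and the corresponding power envelope. This variance is the limit of an explicit sequence of convex programs, and it depends on the time effects only through their empirical autocovariance. One procedure, which knows neither the dynamics nor the time effects, attains it at every instance. The same procedure attains the exact minimax risk over all sequences of given mean square, and it can be monitored sequentially with classical stopping boundaries. Slow trends and seasonal patterns of unknown form cost nothing asymptotically.
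\end{abstract}

\section{Introduction}
Many online experiments have only one unit. A ride-sharing platform that compares two dispatch rules applies one rule at a time to a whole city, and the current rule changes where drivers will be later. Shi et al.\ (2020) modeled such an experiment as a Markov decision process (MDP), defined the long-term effect through value functions, and built a sequential test for it. They took the design as given. In their Section 6.2 they left open how to design the experiment so that the effect is detected efficiently.

Three difficulties meet in this question. (i) The treatment moves the state, so the design decides which states are seen under each treatment. (ii) Outcomes contain day effects, trends and correlated noise, which contaminate comparisons between distant periods. This is why platforms switch often. (iii) Neither the dynamics nor the time effects are known in advance. A schedule that is ideal for one pattern of time effects can be completely confounded by another.

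\subsection{Contributions}
We solve the design problem, asymptotically, for an MDP whose outcomes carry arbitrary additive time effects.

First, we identify the efficiency bound (Theorem \ref{thm:lower}). No design, even one that uses the entire history, can improve on it, whatever estimator or test is used. The bound comes from a convex program that chooses the treatment rule and the outcome weights jointly.

Second, we construct a single procedure that attains the bound everywhere (Theorem \ref{thm:upper}). The guarantee holds for each fixed sequence of time effects, so stationarity is not needed. Robustness and efficiency therefore do not conflict to first order. The procedure is as accurate as the best design tuned to the realized autocovariance, and it is also exactly minimax against the worst sequence (Theorem \ref{thm:worst}).

Third, we describe the bound (Corollary \ref{cor}). Without serial correlation it is a continuous-state, discounted version of the program of Glynn et al.\ (2020). In general it depends only on the absolutely continuous part of the spectrum of the time effects.

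Finally, the resulting test statistics have the canonical joint distribution of group sequential analysis (Theorem \ref{thm:seq}). No bootstrap is needed, although the design is adaptive.

\subsection{Related work}
The closest work is Glynn et al.\ (2020). They found the efficient design for comparing two finite Markov chains, and an adaptive rule that attains it. Their outcomes have no time effects, so difficulty (ii) does not arise. Li et al.\ (2023) studied optimal allocation with many independent episodes.

Several papers treat carryover together with correlated errors. Wen et al.\ (2025) compared switchback designs of different periods. Sun et al.\ (2024) optimized the design in controlled ARMA models. Wu et al.\ (2026) showed that an optimal design may need the entire history, and searched for one with a transformer. To our knowledge, an attainable bound over all designs and estimators was not known for an MDP with correlated errors, even for AR(1) errors.

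The design-based literature allows arbitrary time effects and does not use a state. It assumes finite carryover (Bojinov et al., 2023; Hu, 2026), or geometric mixing, under which Hu and Wager (2022) obtained mean squared error of order $\log T/T$ from $T$ periods. Their model lets the dynamics vary in time, which ours does not. Without carryover, optimal designs for autoregressive errors go back to Kiefer and Wynn (1984), and the minimax role of randomization to Wu (1981).

We borrow several ideas. Armstrong (2022) used one least favorable submodel against all adaptive designs, for independent units. Our temporal-difference correction is that of Kallus and Uehara (2022). The restart device is the splitting of Nummelin (1978). Dai et al.\ (2023)'s use of online learning to tune a design to a fixed sequence of outcomes, without carryover, is the model for our selection rule.

\subsection{Organization of the paper}
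Section \ref{sec:model} sets up the model. Section \ref{sec:main} gives the procedure and the results. Section \ref{sec:disc} discusses their limits. Conditions and proofs are in the appendices.

\section{Problem formulation}\label{sec:model}
\subsection{A potential outcome framework with time effects}
States lie in $\mathbb S=[0,1]^d$ and treatments in $\{0,1\}$. For a treatment history $\bar a_t$, the potential outcome at time $t$ is
\[
Y_t^*(\bar a_t)=R_t^*(\bar a_t)+\eta_t .
\]
Here $R_t^*$ is the reward of a time-homogeneous MDP. The \emph{time effects} $\eta_0,\dots,\eta_{T-1}$ are unknown fixed numbers. They may be chosen with full knowledge of the design, but not of its realized randomness or of the realized states.

As in Shi et al.\ (2020), we assume consistency and sequential randomization. Write $X_t=(S_t,A_t)$ for the state and treatment, and $Z_t=(S_t,A_t,S_{t+1})$. Generic values are $x=(s,a)$ and $z=(s,a,s')$. The observed data then obey the following model. Given the past and $X_t$, the state $S_{t+1}$ has density $p(\cdot|X_t)$, and
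\[
Y_t=r(Z_t)+e_t+\eta_t .
\]
Given the past and $Z_t$, the error $e_t$ has a law depending only on $Z_t$, with mean zero and variance $\varsigma^2(Z_t)$.

Put $\theta=(p,r,\varsigma^2)$, $p_-=\inf p$ and $p_+=\sup p$. Conditions C1--C3 in Appendix \ref{app:cond} require that $\theta$ be H\"older smooth of order $\beta>d$, that $p_->0$, that $e_t$ be sub-Gaussian, and that $\eta$ have bounded mean square and $|\eta_t|\le\log T$. A \emph{design} is any randomized rule for choosing $A_t$ from $S_t$ and the observed past. It may depend on $T$.

Fix $0<\gamma<1$ and a reference distribution $\mathbb G$ with bounded density. Let $V_a(s)$ be the expected discounted sum of the rewards $R^*_t$ when treatment $a$ is always given, starting from $s$. The time effects cancel from the average treatment effect (ATE), which equals
\[
\tau=\int (V_1-V_0)\,d\mathbb G .
\]
We wish to estimate $\tau$ and to test $H_0:\tau\le0$ against $H_1:\tau>0$.

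Integrals over $x$ or $z$ include a sum over $a$. Let $\nu(s,a)$ be $2a-1$ times the density of $\sum_{k\ge0}\gamma^k\mathbb GP_a^k$, where $P_a$ is the transition kernel under $a$. Set $\nu(z)=\nu(x)p(s'|x)$. Then $\nu$ is bounded, $\int\nu=0$ and $\tau=\int\nu(z)r(z)dz$. Define
\[
\delta(z)=r(z)+\gamma V_a(s')-V_a(s),\qquad \sigma^2(x)=\int\delta^2(z)p(s'|x)ds' .
\]
The Bellman equation says that $\int\delta(z)p(s'|x)ds'=0$. Let a tilde mark the quantities computed from another pair $(\tilde p,\tilde r)$. The discounted sum of $\gamma\tilde V_a(S_{t+1})-\tilde V_a(S_t)$ telescopes, so
\begin{equation}\label{eq:ident}
\tau-\tilde\tau=\int\nu(z)\{r(z)-\tilde r(z)+\tilde\delta(z)\}dz .
\end{equation}

\subsection{Identifiability of ATE}
A constant can be moved between $r$ and $\eta$. This changes neither $\tau$ nor $\delta$, and the following lemma shows that $p$ and $r$ are otherwise identified. Let $\Delta_T=T^{-\beta/(2\beta+2d)}$. Since $\beta>d$, the quantity $\sqrt T\Delta_T^2$ is a negative power of $T$.

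\begin{lemma}\label{lem:pilot}
Assume C1--C3. Assign the first $n=\lfloor T/\log T\rfloor$ treatments by fair coins. Let $\bar\eta_1$ and $\bar\eta_2$ be the empirical mean and variance of $\eta_0,\dots,\eta_{n-1}$. There is an estimator $\tilde\theta=(\tilde p,\tilde r,\tilde\varsigma^2)$, with $\tilde p$ a positive transition density, such that with probability at least $1-T^{-4}$,
\[
\|\tilde p-p\|_\infty+\|\tilde r-r-\bar\eta_1\|_\infty+\|\tilde\varsigma^2-\varsigma^2-\bar\eta_2\|_\infty\le C(\log T)^C\Delta_T
\]
for all $T\ge C$. The constant $C$ depends only on the constants in C1--C3.
\end{lemma}

\section{Design and testing procedure}\label{sec:main}
We begin with two examples. We then describe the procedure and state its properties.

\subsection{Toy examples}
\noindent\textbf{Example 1.} Take any fixed schedule $(a_t)$, such as the alternating design. The case $r=0$, $\eta_t=a_t$ and the case $r(z)=a$, $\eta_t=0$ give the same data. Their ATEs are $0$ and $1/(1-\gamma)$. So no fixed schedule is consistent under arbitrary time effects.

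\medskip\noindent\textbf{Example 2.} Let $p\equiv1$, let $\mathbb G$ be uniform, let $\varsigma=0$, and let $r$ depend only on $a$. Suppose $\eta$ has autocovariance $\rho^{|j|}$ with $0<\rho<1$. This is Example 3 of Shi et al.\ (2020). The difference in means has asymptotic variance $4$ under fair coins, and $4(1-\rho)/(1+\rho)$ under alternation. So plain randomization can be very costly.

\subsection{An overview of the proposal}\label{sec:overview}
First, we define the variance program. Let $\cQ_m$ be the set of laws of a \emph{block} $(S_0,A_0,\dots,A_{m-1},S_m)$ such that $S_0$ has density at most $p_+$ and each $S_{j+1}$ has conditional density $p(\cdot|X_j)$ given the past. The treatment rule is unrestricted. For $Q\in\cQ_m$, let $\kappa_Q$ be the average of the densities of $X_0,\dots,X_{m-1}$.

A square-integrable function $w=(w_0,\dots,w_{m-1})^\top$ of the block is \emph{balanced} under $Q$ if
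\begin{equation}\label{eq:bal}
\E_Qw=0,\qquad \frac1m\sum_{j<m}\E_Q\{w_jh(Z_j)\}=\int\nu(z)h(z)dz\quad\text{for all bounded }h .
\end{equation}
The first condition removes the time effects on average. The second makes the weighted rewards unbiased for $\tau$. For a positive semidefinite matrix $\Sigma$, put $D=\mathrm{diag}\{\varsigma^2(Z_j)\}_{j<m}$ and
\begin{equation}\label{eq:prog}
\cL(Q,w;\Sigma)=\frac1m\E_Q\{w^\top(\Sigma+D)w\}+\int\frac{\nu^2(x)\sigma^2(x)}{\kappa_Q(x)}dx,\qquad v_m(\Sigma)=\inf\cL(Q,w;\Sigma).
\end{equation}
The infimum is over $Q\in\cQ_m$ and balanced $w$, and $0/0=0$. The first term is the cost of time effects and outcome noise. The second is the cost of learning the transitions. The program is convex in the pair of measures $(dQ,w\,dQ)$: the constraints are linear, and $(q,y)\mapsto y^\top Ay/q$ is convex for $A\succeq0$.

For an autocovariance sequence $\Gamma$, write $\Gamma_m=\{\Gamma(|i-j|)\}_{i,j<m}$. The empirical autocovariance of the time effects is $\widehat\Gamma_T(j)=T^{-1}\sum_{t<T-j}\eta_t\eta_{t+j}$.

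Second, we list candidate solutions. A \emph{plan} consists of a length $m$, a positive initial density $q$, positive history-dependent assignment probabilities for $m$ steps, and an $\mathbb R^m$-valued function $w^\circ$ of the block. All of these are functions of states and treatments only. They are rational-valued and constant on dyadic cubes of some size. We enumerate the plans as $k=1,2,\dots$.

Given $p$, a plan determines a block law $Q$. Let $Q_0$ be the density of $Z_0$, and define $\nu^\circ$ by $\int\nu^\circ h=m^{-1}\sum_j\Cov_Q\{w_j^\circ,h(Z_j)\}$. The weights
\begin{equation}\label{eq:repair}
w_j=w_j^\circ-\E_Qw_j^\circ+\mathbb I(j=0)\,m\,\frac{\nu(Z_0)-\nu^\circ(Z_0)}{Q_0(Z_0)}
\end{equation}
satisfy \eqref{eq:bal}, because $\int\nu=\int\nu^\circ=0$. The \emph{risk} of plan $k$ is
\[
L_k(\theta,\Gamma)=\chi\,\cL(Q,w;\Gamma_m),\qquad\text{where}\quad \chi=1+\frac1{cm},\quad c=\frac{p_-}{2\sup q}.
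\]

Third, we run a plan along the single trajectory. Let tildes now refer to the pilot estimator of Lemma \ref{lem:pilot}. Time is divided into \emph{rounds}. A round that starts at time $t$ assigns $A_t=0$ and \emph{accepts} the next state with probability
\[
\tilde c\,q(S_{t+1})/\tilde p(S_{t+1}|S_t,0)\ \le\ 1/2 .
\]
After an acceptance, the plan's treatment rule is followed at times $t+1,\dots,t+m$, and this produces a block. Otherwise the round ends at once. If $\tilde p=p$, each round accepts with probability $c$, and the accepted state has density $q$ regardless of the past. The blocks are then i.i.d.\ with law $Q$ and independent of their starting times.

Finally, we choose among plans online. After the pilot, split the experiment into $N=\lfloor(T-n)/\ell\rfloor$ \emph{epochs} of length $\ell=\lceil\Delta_T^{-2}\rceil$. Let $K_T\to\infty$ sufficiently slowly, at a rate that does not depend on $\theta$ or $\eta$. Epoch $i$ has three steps.

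\medskip\noindent\textbf{Step 1.} Draw a plan $k_i\in\{1,\dots,K_T\}$ with probabilities proportional to $\exp\{-N^{-1/2}\sum_{i'<i}\widehat L_k(i')\}$. Start new rounds of this plan as long as at least $m+1$ periods of the epoch remain. Assign treatment $0$ in the leftover periods.

\smallskip\noindent\textbf{Step 2.} Let $\widehat e_t$ be $Y_t-\tilde r(Z_t)$ minus its average over the epoch. With $j$ indexing positions within a block, set
\[
\widehat\tau_i=\tilde\tau+\frac{\tilde\chi}{\ell}\sum_{\text{blocks}}\ \sum_{j<m}\Big\{\tilde w_j\widehat e_j+\frac{\tilde\nu(X_j)}{\kappa_{\tilde Q}(X_j)}\tilde\delta(Z_j)\Big\}.
\]

\noindent\textbf{Step 3.} With sums taken inside the epoch, put
\[
\tilde\Gamma^{(i)}(j)=\frac1\ell\sum_t\widehat e_t\widehat e_{t+j}-\frac{\mathbb I(j=0)}{\ell}\sum_t\tilde\varsigma^2(Z_t),\qquad \widehat L_k(i)=L_k(\tilde\theta,\tilde\Gamma^{(i)})\quad(k\le K_T).
\]
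The final estimator $\widehat\tau$ is $N^{-1}\sum_i\widehat\tau_i$, clipped to $[-T,T]$. Step 3 can score every plan, and not only the one that was run, because the time effects do not depend on the treatments.

\subsection{Asymptotic properties under arbitrary treatment designs}
Let $\cN_\epsilon(\theta,\Gamma)$ be the set of instances whose parameter is within $\epsilon$ of $\theta$ in H\"older norm and whose time effects satisfy $|\widehat\Gamma_T(j)-\Gamma(j)|\le\epsilon$ for $0\le j\le1/\epsilon$. Appendix \ref{app:cond} gives the details. For a design, an estimator and a set $\cN$ of instances, write $R_T(\cN)=\sup_{\cN}T\,\E(\widehat\tau-\tau)^2$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{thm}[Efficiency bound]\label{thm:lower}
Let $\theta$ satisfy C1 and let $\Gamma$ be any autocovariance sequence. The limit
\[
v(\theta,\Gamma)=\lim_{m\to\infty}v_m(\Gamma_m)
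\]
exists and is finite. The following hold for every $\epsilon>0$ and every sequence of designs.
\begin{itemize}
\item[(i)] Every sequence of estimators has $\liminf_TR_T\{\cN_\epsilon(\theta,\Gamma)\}\ge v(\theta,\Gamma)$.
\item[(ii)] Suppose that $\tau=0$ at $\theta$ and $v(\theta,\Gamma)>0$. Take any sequence of tests with asymptotic level $\alpha$ uniformly over the null instances in $\cN_\epsilon(\theta,\Gamma)$. For $b>0$, its smallest power over the instances in $\cN_\epsilon(\theta,\Gamma)$ with $\tau\ge b/\sqrt T$ is at most $\Phi\{b/\sqrt{v(\theta,\Gamma)}-z_\alpha\}+o(1)$.
\end{itemize}
\end{thm}

\begin{thm}[Attainment]\label{thm:upper}
For all $\theta$ and $\Gamma$ as in Theorem \ref{thm:lower}, the procedure of Section \ref{sec:overview} satisfies
\[
\lim_{\epsilon\to0}\limsup_{T\to\infty}R_T\{\cN_\epsilon(\theta,\Gamma)\}=v(\theta,\Gamma).
\]
\end{thm}

The next result concerns time effects about which only the size is known. Let $\cN_\epsilon(\theta,B)$ be defined like $\cN_\epsilon(\theta,\Gamma)$, with the constraint on $\widehat\Gamma_T$ replaced by $T^{-1}\sum_t\eta_t^2\le B^2$, where $B>0$. Put
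\[
\bar v_m=\inf_{Q,w}\big[B^2\lambda_{\max}\{\E_Q(ww^\top)\}+\cL(Q,w;0)\big],
\]
where the infimum is over the same pairs as in \eqref{eq:prog}.

\begin{thm}[Worst-case time effects]\label{thm:worst}
The limit $\bar v=\lim_m\bar v_m$ exists, and for every $m$,
\[
\bar v_m\le\bar v\le\Big(1+\frac{2p_+}{mp_-}\Big)\bar v_m .
\]
All designs and estimators have $\liminf_TR_T\{\cN_\epsilon(\theta,B)\}\ge\bar v$. The procedure of Section \ref{sec:overview} has $\lim_{\epsilon\to0}\limsup_TR_T\{\cN_\epsilon(\theta,B)\}=\bar v$. If $\varsigma=0$, and $C_{Q,h}$ is the covariance matrix of $\{h(Z_j)\}_{j<m}$ under $Q$, then
\begin{equation}\label{eq:nuclear}
\bar v_m=\inf_{Q\in\cQ_m}\Big[B^2\sup_h\Big\{\frac{\int\nu h}{m^{-1}\tr\,C_{Q,h}^{1/2}}\Big\}^2+\int\frac{\nu^2\sigma^2}{\kappa_Q}\Big].
\end{equation}
\end{thm}

Under white noise, the information in a reward direction $h$ is proportional to the mean eigenvalue of $C_{Q,h}$. By \eqref{eq:nuclear}, against the worst sequence it is the squared mean of the square roots of the eigenvalues. A robust design must therefore spread its signal over many frequencies.

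\begin{cor}\label{cor}
(a) If $\Gamma(j)=0$ for all $j\ne0$, then
\[
v(\theta,\Gamma)=\inf_\kappa\int\frac{\nu^2(x)\,[\sigma^2(x)+\E\{\varsigma^2(Z_0)|X_0=x\}+\Gamma(0)]}{\kappa(x)}dx .
\]
The infimum is over probability densities $\kappa$ with $\sum_a\kappa(s',a)=\int\kappa(x)p(s'|x)dx$.

(b) Let $\Gamma^{\rm ac}$ be the autocovariance of the absolutely continuous part of the spectral measure of $\Gamma$. Then $v(\theta,\Gamma)=v(\theta,\Gamma^{\rm ac})$.
\end{cor}

Slow trends, occasional level shifts and periodic patterns put atoms in the spectral measure. By (b) and Theorem \ref{thm:upper} they have no first-order cost, even when their form and periods are unknown.

We can now settle Example 2. There $\sigma=0$. Taking $h=2a-1$ in \eqref{eq:bal} gives $m^{-1}\E|w|^2\ge4/(1-\gamma)^2$, and the eigenvalues of $\Gamma_m$ are at least $(1-\rho)/(1+\rho)$. Alternation with a random first treatment and $w_j=2(2A_j-1)/(1-\gamma)$ attains the product of these bounds as $m\to\infty$. Fair coins with the same weights attain the worst-case bound. Hence
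\[
v=\frac{4(1-\rho)}{(1+\rho)(1-\gamma)^2},\qquad \bar v=\frac{4B^2}{(1-\gamma)^2}.
\]
Our procedure is as accurate as alternation in Example 2, and as safe as coin flips against the time effects in Example 1.

\subsection{Sequential monitoring and online updating}
Suppose interim analyses take place after $N_1<\dots<N_J=N$ epochs, where the ratios $N_j/N$ have distinct positive limits. Define
\[
U_j=\frac{\sqrt T}{N}\sum_{i\le N_j}\widehat\tau_i,\qquad\widehat\Omega_j=\frac1N\sum_{i\le N_j}\widehat L_{k_i}(i).
\]
These sums and the plan probabilities can be updated after each epoch, and the epoch's data can then be discarded.

Fix spending levels $0<\alpha_1<\dots<\alpha_J=\alpha$. Following Lan and DeMets (1983), choose boundaries that a centered normal vector with covariances $\widehat\Omega_{\min(j,j')}$ crosses by stage $j$ with probability $\alpha_j$. Reject $H_0$ as soon as $U_j$ exceeds its boundary.

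\begin{thm}[Type-I error and power]\label{thm:seq}
Consider any sequence of instances satisfying C1--C3 with fixed constants, and with $\int|\nu|\sigma$ bounded away from zero. Under $H_0$, the probability of rejecting by stage $j$ is at most $\alpha_j+o(1)$, with equality if $\tau=0$. If $\int|\nu|\sigma>0$ at $\theta$, the test with $J=1$ attains the power bound of Theorem \ref{thm:lower}(ii) as $T\to\infty$ and then $\epsilon\to0$.
\end{thm}

\section{Discussion}\label{sec:disc}
\subsection{Scope of the model}
The time effects enter the outcomes additively. They do not alter the transitions, and the state must be observed. We have not tried to weaken the requirement $\beta>d$, which is stronger than the smoothness needed by Shi et al.\ (2020). The bound $v(\theta,\Gamma)$ is minimax over sequences with autocovariance near $\Gamma$. Further knowledge of $\eta$, such as a specific non-Gaussian law, may allow a smaller variance. Our optimality statements concern variance and power, and not expected stopping time.

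\subsection{Finite samples and computation}
The results are asymptotic, and we report no numerical study. The enumeration of all plans shows that the bound is attainable, but it is not a practical algorithm. In practice one would use a short list of plans, for instance solutions of a discretized version of \eqref{eq:prog}. The proofs apply unchanged to any fixed list. The test remains valid, and by \eqref{eq:oracle} below the estimator does as well as the best plan on the list in hindsight.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Bojinov, I., Simchi-Levi, D., and Zhao, J. (2023). Design and analysis of switchback experiments. \emph{Management Science}, 69, 3759--3777.

Cesa-Bianchi, N. and Lugosi, G. (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.

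Dai, J., Gradu, P., and Harshaw, C. (2023). Clip-OGD: An experimental design for adaptive Neyman allocation in sequential experiments. \emph{NeurIPS}.

Fan, K. (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci.}, 39, 42--47.

Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.}, 3, 100--118.

Glynn, P., Johari, R., and Rasouli, M. (2020). Adaptive experimental design with temporal interference: A maximum likelihood approach. arXiv:2006.05591.

Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Hu, Y. (2026). Spectral design of random-duration switchbacks. arXiv:2609.13698.

Hu, Y. and Wager, S. (2022). Switchback experiments under geometric mixing. arXiv:2209.00197.

Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. \emph{Operations Research}, 70, 3282--3302.

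Kiefer, J. and Wynn, H. P. (1984). Optimum and minimax exact treatment designs for one-dimensional autoregressive error processes. \emph{Ann. Statist.}, 12, 431--450.

Lan, K. K. G. and DeMets, D. L. (1983). Discrete sequential boundaries for clinical trials. \emph{Biometrika}, 70, 659--663.

Li, T., Shi, C., Wang, J., Zhou, F., and Zhu, H. (2023). Optimal treatment allocation for efficient policy evaluation in sequential decision making. \emph{NeurIPS}.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete}, 43, 309--318.

Shi, C., Wang, X., Luo, S., Zhu, H., Ye, J., and Song, R. (2020). Dynamic causal effects evaluation in A/B testing with a reinforcement learning framework. arXiv:2002.01711.

Sun, K., Kong, L., Zhu, H., and Shi, C. (2024). ARMA-Design: Optimal treatment allocation strategies for A/B testing in partially observable time series experiments. arXiv:2408.05342.

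van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wen, Q., Shi, C., Yang, Y., Tang, N., and Zhu, H. (2025). Unraveling the interplay between carryover effects and reward autocorrelations in switchback experiments. \emph{ICML}.

Wu, C.-F. (1981). On the robustness and efficiency of some randomized designs. \emph{Ann. Statist.}, 9, 1168--1177.

Wu, X., Wen, Q., Zhang, Y., Zhu, H., Li, T., and Shi, C. (2026). Designing time series experiments in A/B testing with transformer reinforcement learning. arXiv:2602.01853.
\par}

\appendix
\section{Technical conditions}\label{app:cond}
Fix a known $\beta>d$. An \emph{instance} consists of $\theta$, the conditional law of $e_t$, the time effects and an arbitrary initial state. It belongs to $\cI_K$ if the following hold.

\smallskip\noindent\textbf{C1.} For each $a$, the functions $p$, $r$ and $\varsigma^2$ have $\beta$-H\"older norm at most $K$ as functions of $(s,s')$. Also $p_-\ge1/K$.

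\noindent\textbf{C2.} $\E\{\exp(e_t^2/K)|Z_t\}\le2$.

\noindent\textbf{C3.} $\max_t|\eta_t|\le\log T$ and $\widehat\Gamma_T(0)\le K$.

\smallskip Instances in $\cN_\epsilon(\theta,\Gamma)$ and $\cN_\epsilon(\theta,B)$ are also required to satisfy $\max_t|\eta_t|\le\log T$, and C2 with $K=4(1+\|\varsigma^2\|_\infty)$. The latter allows normal errors. For small $\epsilon$, both sets lie in some $\cI_K$.

\section{Technical proofs}
We use the minimax theorem of Fan (1953) in the following form. Let $f(x,y)$ be convex and lower semicontinuous in $x$ on a compact convex set, and concave in $y$ on a convex set. Then $\min_x\sup_yf=\sup_y\min_xf$.

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We prove (i) and (ii) with $\limsup_mv_m(\Gamma_m)$ in place of $v$. The existence of the limit is shown at the end of Appendix \ref{app:upper}. Fix a large $m$ and put $\Sigma=\Gamma_m+(\epsilon/2)I$. Then $v_m(\Sigma)\ge v_m(\Gamma_m)$. It suffices to prove the two bounds with any $v'$ such that $0<v'<v_m(\Sigma)$.

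\textbf{Part 1: A direction that is hard for all designs.} For smooth functions $h(z)$ and $u(x)$, and $\mu\in\mathbb R^m$, write $\mathbf h=\{h(Z_j)\}_{j<m}$ and
\begin{align*}
\dot\tau&=\int\nu(z)h(z)dz+\int\nu(x)u(x)\sigma^2(x)dx,\\
I(Q)&=\frac1m\E_Q\{(\mathbf h-\mu)^\top(\Sigma+D)^{-1}(\mathbf h-\mu)\}+\int\kappa_Qu^2\sigma^2 .
\end{align*}
We claim that for each $Q\in\cQ_m$ and each positive definite $\Sigma$,
\begin{equation}\label{eq:dual}
\inf_{w\ \rm balanced}\cL(Q,w;\Sigma)=\sup_{h,u,\mu}\{2\dot\tau-I(Q)\}.
\end{equation}
The supremum of the terms in $u$ is $\int\nu^2\sigma^2/\kappa_Q$, by pointwise maximization and the density of smooth functions. For the other terms, give $L^2(Q)^m$ the inner product $\langle f,g\rangle=m^{-1}\E_Q\{f^\top(\Sigma+D)^{-1}g\}$. By density again, $w$ is balanced exactly when $(\Sigma+D)w$ represents the functional $\mathbf h-\mu\mapsto\int\nu h$ on the span of these vectors. The supremum over $(h,\mu)$ is the squared norm of this functional, and is infinite if the functional is ill-defined or unbounded. By the Riesz theorem, this equals the least squared norm of a representer. That proves \eqref{eq:dual}.

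The laws in $\cQ_m$ have densities bounded by $p_+^{m+1}$. They are cut out by linear equalities and inequalities involving integrals of bounded functions. So $\cQ_m$ is convex and weak$^*$ compact in $L^\infty$, and $I(Q)$ is affine and continuous on it. By \eqref{eq:dual} and the minimax theorem, there is one triple $(h,u,\mu)$ with $2\dot\tau-\max_QI(Q)>v'$. Fix it, and fix $I^*>\max_QI(Q)$ with $2\dot\tau-I^*\ge v'$. Then $\dot\tau>0$ and
\begin{equation}\label{eq:lf}
\dot\tau^2/I^*\ge2\dot\tau-I^*\ge v' .
\end{equation}

\textbf{Part 2: A submodel.} Put $g(z)=u(x)\delta(z)$. This function is $\beta$-H\"older, because $V_a$ inherits the smoothness of $p$ and $r$ through the Bellman equation. For small $\vartheta$ let
\[
p_\vartheta=p(1+\vartheta g),\qquad r_\vartheta=r+\vartheta h,
\]
and let $e_t$ be normal with variance $\varsigma^2(Z_t)$. Draw the time effects before the experiment, independently over consecutive stretches of $m$ periods, each with law $N(-\vartheta\mu,\Sigma)$. By \eqref{eq:ident},
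\[
\tau(\vartheta)-\tau(0)=\int\nu_\vartheta(z)\{\vartheta h(z)+\delta(z)\}dz=\vartheta\dot\tau+O(\vartheta^2).
\]
Take $\vartheta=y/\sqrt T$ with $y$ fixed. For $j\le m$, the law of large numbers gives
\[
\widehat\Gamma_T(j)\to(1-j/m)\Gamma(j)+(\epsilon/2)\mathbb I(j=0).
\]
So, if $m$ is large enough, the instance lies in $\cN_\epsilon(\theta,\Gamma)$ with probability tending to one.

\textbf{Part 3: Local asymptotic normality.} We may lengthen the experiment so that $m$ divides $T$. Integrate out the time effects. The likelihood of a stretch is then the product of the assignment probabilities, the transition densities, and the normal density of its outcome vector $\mathbf Y$ with mean $\mathbf r+\vartheta(\mathbf h-\mu)$ and covariance $\Sigma+D$. Here $\mathbf r=\{r(Z_j)\}_{j<m}$. The assignment probabilities do not involve $\vartheta$.

Let $\Lambda$ be the lower-triangular Cholesky factor of $\Sigma+D$. Its $j$th row depends only on $Z_0,\dots,Z_j$. In each stretch put $\zeta=\Lambda^{-1}(\mathbf Y-\mathbf r)$ and $f=\Lambda^{-1}(\mathbf h-\mu)$, and index their entries by time. Then $f_t$ is bounded and determined by $Z_0,\dots,Z_t$. Under $\vartheta=0$, the variable $\zeta_t$ is standard normal given the past and $Z_t$. The log-likelihood ratio of $y/\sqrt T$ to $0$ is
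\[
\frac y{\sqrt T}\sum_t\{g(Z_t)+f_t\zeta_t\}-\frac{y^2}2I_T+o(1),\qquad I_T=\frac1T\sum_t\{g^2(Z_t)+f_t^2\}.
\]

Consider any stretch but the first. Condition on the history just before its first state is drawn. Whatever the design, the conditional law $Q$ of its states and treatments belongs to $\cQ_m$. Its contribution to $TI_T$ is therefore bounded, with conditional mean $mI(Q)\le mI^*$. The centered contributions of the even stretches form a martingale difference sequence, and so do those of the odd stretches. Hence $I_T\le I^*+o_p(1)$.

Now give the statistician $T$ further observations which, given the data, are i.i.d.\ $N\{\vartheta(I^*-I_T)_+^{1/2},1\}$. This can only make the problem easier. In the enlarged experiment the quadratic term is $-y^2I^*/2+o_p(1)$. The linear term is $y$ times a martingale. Its increments have fourth moments $O(T^{-2})$, and their squares sum to $I^*+o_p(1)$. By the martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2), it converges in law to $N(0,I^*)$. So the enlarged experiment is locally asymptotically normal with information $I^*$.

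\textbf{Part 4: Conclusion.} Use the loss $\min\{T(\widehat\tau-\tau)^2,M\}$. By the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5), the supremum over finite sets of $y$ of the limiting maximal risk is at least $\E\min(W^2,M)$, where $W\sim N(0,\dot\tau^2/I^*)$. By Part 2, each of these risks is at most $R_T\{\cN_\epsilon(\theta,\Gamma)\}+o(1)$. Letting $M\to\infty$ and using \eqref{eq:lf} gives (i).

For (ii), Part 2 shows that the test has asymptotic level $\alpha$ at $y=0$. By the Neyman--Pearson lemma and Part 3, its power at $y>0$ is at most $\Phi(y\sqrt{I^*}-z_\alpha)+o(1)$. For $y>b/\dot\tau$ we eventually have $\tau\ge b/\sqrt T$. Let $y\downarrow b/\dot\tau$ and use \eqref{eq:lf}. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We need two lemmas, which are proved in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:mix}
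Let $(W_t)$ be a Markov chain whose $k$-step kernel dominates $\epsilon$ times a fixed probability measure. Let $|g|\le1$ have stationary mean $\bar g$, and let $|a_t|\le1$ be fixed numbers. For any initial state and all $y>0$,
\[
\Pr\Big[\Big|\sum_{t<\ell}a_t\{g(W_t)-\bar g\}\Big|>\frac{8k}{\epsilon}(1+y\sqrt\ell)\Big]\le2e^{-y^2}.
\]
\end{lemma}

\begin{lemma}\label{lem:dense}
Let $Q\in\cQ_m$, let $w$ be balanced with $\cL(Q,w;0)<\infty$, and let $\epsilon>0$. There is a plan $k$ such that for every autocovariance sequence $\Gamma$,
\[
L_k(\theta,\Gamma)\le\Big(1+\frac{2p_+}{mp_-}\Big)\big[(1+\epsilon)\cL(Q,w;\Gamma_m)+\epsilon\{1+\Gamma(0)\}\big].
\]
\end{lemma}

The main step is the following inequality. For every fixed $k$ and $K$, uniformly over $\cI_K$,
\begin{equation}\label{eq:oracle}
T\,\E(\widehat\tau-\tau)^2\le L_k(\theta,\widehat\Gamma_T)+o(1).
\end{equation}

\textbf{Part 1: Conventions.} For the class $\cI_K$ and the first $K$ plans, every factor suppressed below is at most $C_K(\log T)^{C_K}$ once $T\ge C_K$. Choose $K_T$ to grow so slowly that $\max(K_T,C_{K_T})\le\log\log T$ for large $T$. These factors are then $T^{o(1)}$. We write $\tilde O(b)$ for a quantity bounded by $T^{o(1)}b$. We write $O_*(b)$ for a random variable whose $L^2$ norm is $\tilde O(b)$. Martingale sums, and sums covered by Lemma \ref{lem:mix}, obey the same bounds in $L^4$, so two such bounds may be multiplied.

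By C2, the event $\max_t|e_t|>\log T$ has probability smaller than every power of $T$. Conditioning each $e_t$ on $|e_t|\le\log T$ changes $r$ and $\varsigma^2$ by equally small amounts. So we may assume $|e_t|=\tilde O(1)$.

Because of the clipping, the failure event of Lemma \ref{lem:pilot} adds $O(1/T)$ to \eqref{eq:oracle}. We condition on a pilot sample outside this event. Adding a constant to $\tilde r$ does not change the procedure, so we may assume $\|\tilde r-r\|_\infty=\tilde O(\Delta_T)$. The density of $Q$ and the quantities $\tau$, $\nu$, $\delta$, $\sigma^2$, $w$, $c$ and $1/\kappa_Q$ are Lipschitz in $(p,r)$ in the supremum norm. So each is within $\tilde O(\Delta_T)$ of its tilde version. Note also that $\ell^{-1/2}\le\Delta_T$.

\textbf{Part 2: One round.} Fix an epoch $i$, and condition on the past and on $k_i$. Let $\xi_t$ be $\eta_t$ minus its average over the epoch. These are fixed numbers with sum zero. Let $\Gamma^{(i)}$ be their empirical autocovariance over the epoch, with divisor $\ell$. We have
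\[
\widehat e_t=\xi_t+e_t+(r-\tilde r)(Z_t)-\bar e,
\]
where $\bar e=O_*(\Delta_T)$ is the epoch average of $e_t+(r-\tilde r)(Z_t)$.

For a round that starts at time $t$, put $\boldsymbol\xi_t=(\xi_{t+1},\dots,\xi_{t+m})^\top$. Let $H_t=0$ if the round rejects. Otherwise let
\[
H_t=\tilde w^\top\boldsymbol\xi_t+\sum_{j<m}\Big[\tilde w_j\{e_j+(r-\tilde r)(Z_j)\}+\frac{\tilde\nu(X_j)}{\kappa_{\tilde Q}(X_j)}\tilde\delta(Z_j)\Big].
\]
Write $\E_t$ and $\Var_t$ for moments given the start of the round. The sub-probability law of an accepted block has density $\tilde c\{1+\tilde O(\Delta_T)\}$ with respect to $\tilde Q$. The treatments in a round ignore its outcomes, so the $e_j$ are independent and centered given the block.

We evaluate the terms of $\E_tH_t$ in turn. Since $\E_{\tilde Q}\tilde w=0$, the first term contributes $b(S_t)^\top\boldsymbol\xi_t$, where $b$ is a function of size $\tilde O(\Delta_T)$ that does not depend on $t$. By the second balance condition, the term in $r-\tilde r$ contributes $\tilde cm\int\nu(z)(r-\tilde r)(z)dz+\tilde O(\Delta_T^2)$. The function $x\mapsto\int\tilde\delta(z)p(s'|x)ds'$ is $\tilde O(\Delta_T)$, because it vanishes when $p$ is replaced by $\tilde p$. So the last term contributes $\tilde cm\int\nu(z)\tilde\delta(z)dz+\tilde O(\Delta_T^2)$. By \eqref{eq:ident},
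\begin{equation}\label{eq:mean}
\E_tH_t=b(S_t)^\top\boldsymbol\xi_t+\tilde cm(\tau-\tilde\tau)+\tilde O(\Delta_T^2).
\end{equation}

In the second moment we may drop the tildes, at a cost of $\tilde O(\Delta_T)$. Under $Q$, the sum $G=\sum_j(\nu/\kappa_Q)(X_j)\delta(Z_j)$ is a sum of martingale differences, with variance $m\int\nu^2\sigma^2/\kappa_Q$. Hence
\begin{equation}\label{eq:var}
\Var_tH_t=c\big\{\boldsymbol\xi_t^\top\E_Q(ww^\top)\boldsymbol\xi_t+2\boldsymbol\xi_t^\top\E_Q(wG)+m\cL(Q,w;0)\big\}+\tilde O(\Delta_T).
\end{equation}

\textbf{Part 3: One epoch.} Let $W_t$ record $S_t$, together with either the fact that a round starts at $t$ or the part of the current block seen so far. This is a Markov chain. From any state, after $m+1$ steps it is at the start of a round with state density at least $2^{-m-1}p_-$. So Lemma \ref{lem:mix} applies. From every state, a round has mean length $1+\tilde cm+\tilde O(\Delta_T)$. The stationary probability that a round starts is therefore $(\tilde cm\tilde\chi)^{-1}+\tilde O(\Delta_T)$.

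Apply Lemma \ref{lem:mix} with $a_t$ proportional to $1$, to $\xi_{t+j}$ and to $\xi_{t+j}\xi_{t+j'}$, and recall that $\sum_t\xi_t=0$. With $\sum'$ denoting a sum over the rounds of the epoch, we obtain
\begin{align*}
\frac{\tilde cm\tilde\chi}{\ell}{\sum}'1&=1+O_*(\Delta_T),&\frac1\ell{\sum}'b(S_t)^\top\boldsymbol\xi_t&=O_*(\Delta_T^2),\\
\frac{\tilde cm\tilde\chi}{\ell}{\sum}'\boldsymbol\xi_t\boldsymbol\xi_t^\top&=\Gamma_m^{(i)}+O_*(\Delta_T),&\frac1\ell{\sum}'\boldsymbol\xi_t&=O_*(\Delta_T).
\end{align*}
The estimator $\widehat\tau_i$ differs from $\tilde\tau+(\tilde\chi/\ell)\sum'H_t$ by $\bar e$ times $(\tilde\chi/\ell)\sum_{\rm blocks}\sum_j\tilde w_j$. The second factor is $O_*(\Delta_T)$, since each round contributes a term with conditional mean $\tilde O(\Delta_T)$.

Put $M_i=\tilde\chi\sum'(H_t-\E_tH_t)$. From \eqref{eq:mean}, \eqref{eq:var} and $\tau-\tilde\tau=\tilde O(\Delta_T)$ we conclude that
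\begin{equation}\label{eq:epoch}
\widehat\tau_i-\tau=\frac{M_i}\ell+O_*(\Delta_T^2),\qquad\frac{\langle M_i\rangle}\ell=L_{k_i}(\theta,\Gamma^{(i)})+O_*(\Delta_T).
\end{equation}
Here $\langle M_i\rangle=\tilde\chi^2\sum'\Var_tH_t$ is the predictable variation. Over all rounds of all epochs, the increments of the $M_i$ form one martingale difference sequence, with terms of size $\tilde O(1)$.

\textbf{Part 4: Choice of plans.} The epoch averages of $\xi_te_{t+j}$, $e_t\xi_{t+j}$, $e_t^2-\varsigma^2(Z_t)$ and, for $j\ge1$, $e_te_{t+j}$ are martingale averages. Each is $O_*(\Delta_T)$. So
\[
\tilde\Gamma^{(i)}(j)=\Gamma^{(i)}(j)-\bar\eta_2\mathbb I(j=0)+O_*(\Delta_T).
\]
In $\Sigma+D$, the constant $\bar\eta_2$ cancels against the one in $\tilde\varsigma^2$. Hence
\begin{equation}\label{eq:loss}
\max_{k\le K_T}|\widehat L_k(i)-L_k(\theta,\Gamma^{(i)})|=O_*(\Delta_T).
\end{equation}

Consider exponential weights with rate $N^{-1/2}$ and any losses bounded by $L$ in absolute value. The probability-weighted total loss exceeds that of any fixed index by at most $\sqrt N(\log K_T+L^2/2)$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Here $L=\tilde O(1)$, and $N$ grows like a positive power of $T$. So, for each fixed $k$,
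\[
\frac1N\sum_i\E L_{k_i}(\theta,\Gamma^{(i)})\le\frac1N\sum_iL_k(\theta,\Gamma^{(i)})+o(1).
\]

Let $A=\E_Q(ww^\top)$ for plan $k$. Up to $\tilde O(1)$, the quantity $\ell\,\tr(A\Gamma_m^{(i)})$ is the sum of $\boldsymbol\xi_t^\top A\boldsymbol\xi_t$ over all windows in the epoch. Replacing $\xi$ by $\eta$ adds a nonnegative term and a cross term of size $\tilde O(1)$. The windows outside the epochs also contribute nonnegative terms to $T\,\tr\{A(\widehat\Gamma_T)_m\}$. Therefore
\[
\frac1N\sum_iL_k(\theta,\Gamma^{(i)})\le\frac{T}{N\ell}L_k(\theta,\widehat\Gamma_T)+o(1).
\]
We have $T/(N\ell)\to1$, and $L_k(\theta,\widehat\Gamma_T)$ is bounded on $\cI_K$. By \eqref{eq:epoch}, before clipping,
\[
\sqrt T(\widehat\tau-\tau)=\frac{\sqrt T}{N\ell}\sum_iM_i+O_*(\sqrt T\Delta_T^2).
\]
The remainder tends to zero in $L^2$, and $\E(\sum_iM_i)^2=\sum_i\E\langle M_i\rangle$. This proves \eqref{eq:oracle}.

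\textbf{Part 5: Conclusion.} The risk $L_k$ is continuous in $\theta$ and involves only finitely many lags of $\Gamma$. Combine Appendix \ref{app:lower}, inequality \eqref{eq:oracle} and Lemma \ref{lem:dense}, in this order:
\begin{align*}
\limsup_mv_m(\Gamma_m)&\le\lim_{\epsilon\to0}\limsup_TR_T\{\cN_\epsilon(\theta,\Gamma)\}\\
&\le\inf_kL_k(\theta,\Gamma)\le\inf_m\Big(1+\frac{2p_+}{mp_-}\Big)v_m(\Gamma_m).
\end{align*}
The right side is at most $\liminf_mv_m(\Gamma_m)$, and each $L_k$ is finite. So all these quantities are equal and finite. This completes the proofs of Theorems \ref{thm:lower} and \ref{thm:upper}. It also shows that $v(\theta,\Gamma)=\inf_kL_k(\theta,\Gamma)$. \qed

\subsection{Proof of Theorem \ref{thm:worst}}
Let $\mathcal C=\{\Sigma\succeq0:\tr\,\Sigma\le mB^2\}$. For $A\succeq0$ we have $\max_{\Sigma\in\mathcal C}\tr(\Sigma A)/m=B^2\lambda_{\max}(A)$. The set $\mathcal C$ is compact, and $\cL$ is affine in $\Sigma$ and convex in $(dQ,w\,dQ)$. The minimax theorem gives $\bar v_m=v_m(\Sigma^*)$ for some $\Sigma^*\in\mathcal C$.

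For $0<b<1$, let $\Sigma=(1-b)\Sigma^*+bB^2I/2$. This matrix is positive definite, its trace is less than $mB^2$, and $v_m(\Sigma)\ge(1-b)\bar v_m$. Use it in Appendix \ref{app:lower}. The instance now lies in $\cN_\epsilon(\theta,B)$ with probability tending to one. So every procedure has limiting risk at least $\sup_m\bar v_m$.

In the other direction, $(\widehat\Gamma_T)_m\in\mathcal C$ on $\cN_\epsilon(\theta,B)$. By \eqref{eq:oracle} and Lemma \ref{lem:dense}, our procedure has limiting risk at most $\inf_m\{1+2p_+/(mp_-)\}\bar v_m$ as $\epsilon\to0$. These two bounds prove everything except \eqref{eq:nuclear}.

For \eqref{eq:nuclear}, fix $Q$ and exchange $\inf_w$ with $\max_\Sigma$. As above, it suffices to take the supremum over positive definite $\Sigma\in\mathcal C$. When $\varsigma=0$, optimizing over $\mu$ and the scale of $h$ in \eqref{eq:dual} turns the first term of $\cL$ into
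\[
\sup_h\frac{m(\int\nu h)^2}{\tr(\Sigma^{-1}C_{Q,h})}.
\]
By the Cauchy--Schwarz inequality, $\tr(\Sigma^{-1}C_{Q,h})\ge(\tr\,C_{Q,h}^{1/2})^2/(mB^2)$. This bound is approached as $\Sigma$ tends to a multiple of $C_{Q,h}^{1/2}$. \qed

\subsection{Proof of Theorem \ref{thm:seq}}
The losses $L_k(\theta,\Gamma^{(i)})$ are nonrandom. Let $\pi_i$ be the exponential weights computed from them, and put
\[
\Omega_j=\frac1N\sum_{i\le N_j}\sum_k\pi_i(k)L_k(\theta,\Gamma^{(i)}).
\]
These numbers are bounded, by Part 4 of Appendix \ref{app:upper}. Their increments are bounded away from zero, because $L_k\ge\int\nu^2\sigma^2/\kappa_Q\ge(\int|\nu|\sigma)^2$.

By \eqref{eq:loss}, the probabilities actually used differ from $\pi_i$ by $O_*(\sqrt N\Delta_T)$, and $\sqrt N\Delta_T\le\sqrt T\Delta_T^2$. Drawing the $k_i$ adds a martingale average of size $O_*(N^{-1/2})$. By \eqref{eq:epoch} and \eqref{eq:loss}, both $\widehat\Omega_j$ and $(N\ell)^{-1}\sum_{i\le N_j}\langle M_i\rangle$ therefore equal $\Omega_j+o_p(1)$.

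Pass to a subsequence on which each $\Omega_j$ converges. By \eqref{eq:epoch} and the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), the vector $(U_j-\sqrt T\tau N_j/N)_{j\le J}$ is asymptotically normal, with mean zero and covariances $\Omega_{\min(j,j')}$. The boundaries are continuous functions of $(\widehat\Omega_j)_j$, and the drift is nonpositive under $H_0$. This gives the claims on type-I error.

For $J=1$ and $\tau\ge b/\sqrt T$, the power is at least $\Phi(b/\sqrt{\Omega_1}-z_\alpha)+o(1)$. Part 4 of Appendix \ref{app:upper} gives $\Omega_1\le L_k(\theta',\widehat\Gamma_T)+o(1)$ for every fixed $k$, where $\theta'$ is the parameter of the instance. Let $\epsilon\to0$ and use $\inf_kL_k(\theta,\Gamma)=v(\theta,\Gamma)$. \qed

\subsection{Proof of Corollary \ref{cor}}
\textbf{Part (a).} Let $\Psi(\kappa)$ be the integral in the statement. Take a balanced pair $(Q,w)$, and let $j$ be uniform on $\{0,\dots,m-1\}$. By \eqref{eq:bal}, $\E(w_j|Z_j)=(\nu/\kappa_Q)(X_j)$. Jensen's inequality gives $\cL(Q,w;\Gamma_m)\ge\Psi(\kappa_Q)$.

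The densities $\kappa_Q$ are bounded and satisfy the stationarity constraint up to $O(1/m)$. So their weak$^*$ limit points as $m\to\infty$ satisfy it exactly. The functional $\Psi$ is a supremum of weak$^*$ continuous affine maps, and is thus lower semicontinuous. Hence $v\ge\inf_\kappa\Psi(\kappa)$.

Conversely, mixing with the stationary density of the fair-coin design shows that the infimum may be restricted to $\kappa$ bounded away from zero. For such $\kappa$, take the stationary Markov design with marginal $\kappa$, and $w_j=(\nu/\kappa)(X_j)$. This pair is balanced and has cost $\Psi(\kappa)$.

\textbf{Part (b).} Monotonicity in $\Sigma$ gives $v(\theta,\Gamma)\ge v(\theta,\Gamma^{\rm ac})$. It remains to show that $v(\theta,\Gamma)\le L_k(\theta,\Gamma^{\rm ac})$ for each plan $k$. Let $F$ and $F^{\rm ac}$ be the spectral measures, so that $\Gamma(j)=\int e^{\mathrm ij\lambda}dF(\lambda)$. For a centered stationary sequence $\omega$ with summable covariances, write $f_\omega(\lambda)=\sum_j\E(\omega_0\omega_j)e^{\mathrm ij\lambda}$.

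Run the rounds of plan $k$ with $\tilde p=p$, in stationarity, for all integer times. Let $\omega_t=\chi w_j$ if $t$ is position $j$ of a block, and $\omega_t=0$ otherwise. Let $\kappa$ be the density of $X_t$. The blocks are i.i.d.\ and independent of their starting times, so weights from different blocks are uncorrelated. Thus $f_\omega$ is a trigonometric polynomial, $\E\{\omega_th(Z_t)\}=\int\nu h$, and $\kappa\ge\kappa_Q/\chi$. Moreover,
\begin{equation}\label{eq:stat}
\int f_\omega\,dF^{\rm ac}+\E\{\omega_0^2\varsigma^2(Z_0)\}+\int\frac{\nu^2\sigma^2}\kappa\le L_k(\theta,\Gamma^{\rm ac}).
\end{equation}

Let $E$ be a symmetric Lebesgue-null set that carries $F-F^{\rm ac}$. Choose trigonometric polynomials $\phi$ with real coefficients that converge to the indicator of the complement of $E$ in $L^2(d\lambda+dF)$. Let $\omega'$ be $\omega$ filtered by $\phi$, so that $f_{\omega'}=|\phi|^2f_\omega$. Then $\E(\omega_0'-\omega_0)^2\to0$ and $\int f_{\omega'}dF\to\int f_\omega\,dF^{\rm ac}$.

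To restore balance, put $g_t=\E(\omega_t-\omega_t'|Z_t)$ and $\omega''=\omega'+g$. Then $\E\omega_t''=0$ and $\E\{\omega_t''h(Z_t)\}=\int\nu h$. The minorization in Part 3 of Appendix \ref{app:upper} makes $(Z_t)$ uniformly mixing at a geometric rate. Hence $\sup f_g\le C\,\E g_0^2\to0$. So the left side of \eqref{eq:stat} changes by $o(1)$ when $(\omega,F^{\rm ac})$ is replaced by $(\omega'',F)$.

Finally, take $m'$ consecutive periods of this process as a block. Its law lies in $\cQ_{m'}$. As weights, use the conditional expectations of the $\omega_t''$ given the block. They are balanced, and by Jensen's inequality the conditioning does not increase the cost. Letting $m'\to\infty$ gives $v(\theta,\Gamma)\le L_k(\theta,\Gamma^{\rm ac})+o(1)$. \qed

\subsection{Proofs of the lemmas}\label{app:lemmas}
\noindent\textit{Proof of Lemma \ref{lem:mix}.} For $t\ge t'$, the minorization gives
\[
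|\E\{g(W_t)|W_{t'}\}-\bar g|\le2(1-\epsilon)^{\lfloor(t-t')/k\rfloor}.
\]
So the mean of the sum, and each increment of its Doob martingale, is at most $4k/\epsilon$ in absolute value. Apply Azuma's inequality. \qed

\medskip\noindent\textit{Proof of Lemma \ref{lem:dense}.} Let $Q^\circ$ be the block law with uniform $S_0$ and fair coins. For small $b>0$, put $Q'=(1-b)Q+bQ^\circ$ and $w'=w\,dQ/dQ'$. Then $Q'\in\cQ_m$, the weights $w'$ are balanced under $Q'$, and
\[
\cL(Q',w';\Sigma)\le\cL(Q,w;\Sigma)/(1-b)\quad\text{for all }\Sigma\succeq0 .
\]
The initial density and the assignment probabilities of $Q'$ are bounded away from zero. So $Q'$ has a density bounded above and below, and $w'$ is square integrable for Lebesgue measure.

Approximate the initial density and the assignment probabilities almost everywhere by rational dyadic step functions. This can be done with a common positive lower bound and with $\sup q\le p_++o(1)$. Approximate $w'$ in $L^2$ by rational dyadic step functions $w^\circ$. The block densities then converge boundedly almost everywhere. So $\E w^\circ\to0$, and $\nu^\circ\to\nu$ in $L^2$. The weights \eqref{eq:repair} therefore converge to $w'$ in $L^2$.

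It follows that the matrix $\E(ww^\top)$ and the cost $\cL(\cdot,\cdot;0)$ of the plans converge to those of $(Q',w')$. Also $\chi\le1+2p_+/(mp_-)+o(1)$. Since $\tr\,\Gamma_m=m\Gamma(0)$, the stated bound holds for all $\Gamma$ at once. \qed

\medskip\noindent\textit{Proof of Lemma \ref{lem:pilot}.} In this proof $\tilde O$ hides only constants and powers of $\log T$. By C2 we may truncate the errors, so that $|Y_t|=\tilde O(1)$. Under fair coins, the stationary density of $Z_t$ is $\kappa^\circ(z)=\psi(s)p(s'|x)/2$. Here $\psi$ is a mixture of the densities $p(\cdot|x)$, so it is $\beta$-H\"older and lies between $p_-$ and $p_+$. Put
\[
f_0=1,\qquad f_1=r+\bar\eta_1,\qquad f_2=f_1^2+\varsigma^2+\bar\eta_2 .
\]
Then $f_l(z)=n^{-1}\sum_{t<n}\E(Y_t^l|Z_t=z)$ for $l=0,1,2$.

For each $a$, partition $[0,1]^{2d}$ into cubes of side $b\asymp T^{-1/(2\beta+2d)}$. Estimate $\kappa^\circ f_l$ by $n^{-1}\sum_tY_t^l\,\Pi(z,Z_t)$, where $\Pi$ is the kernel of the $L^2$ projection onto piecewise polynomials of degree at most $\lfloor\beta\rfloor$. The projection error is $\tilde O(b^\beta)=\tilde O(\Delta_T)$.

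Each estimated coefficient has the form $(nb^{2d})^{-1}\sum_tY_t^lg(Z_t)$, where $g$ is bounded and supported on one cube. Subtract from each summand with $t\ge1$ its conditional mean given the history just before $S_t$ is drawn. The even terms and the odd terms then form two martingale difference sequences. Their terms have size $\tilde O(1)$ and conditional variance $\tilde O(b^{2d})$. By the martingale Bernstein inequality (Freedman, 1975), their sums are $\tilde O(\sqrt{nb^{2d}})$, except with probability $T^{-10}$.

The conditional means have the form $\sum_{l'\le2}\eta_t^{l'}g_{l'}(X_{t-1})$ with $\|g_{l'}\|_\infty=\tilde O(b^{2d})$. By Lemma \ref{lem:mix}, their sum is $n\int g\kappa^\circ f_l+\tilde O(b^{2d}\sqrt n)$, again except with probability $T^{-10}$.

A union bound over the $O(T)$ coefficients shows that each $\kappa^\circ f_l$ is estimated with uniform error $\tilde O\{\Delta_T+(nb^{2d})^{-1/2}\}=\tilde O(\Delta_T)$. Normalize the estimate of $\kappa^\circ$ in $s'$ to obtain $\tilde p$. Take ratios to obtain $\tilde r=\tilde f_1$ and $\tilde\varsigma^2=\tilde f_2-\tilde f_1^2$. If the estimate of $\kappa^\circ$ is not bounded away from zero, use a fixed default value of $\tilde\theta$. \qed

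\end{document}
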